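# Rank-Constrained Optimization: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the global convergence theorem of Zhou, Huang, Gallivan, Van Dooren and Absil for their rank-adaptive Riemannian algorithm. The proof applies to a continuously differentiable cost function on a general matrix manifold and improves the bound $\sqrt{1+1/\epsilon_1^2}\,\epsilon_2$ to the optimal value $\epsilon_2$. Two hypotheses missing from the original statement are made explicit, and examples show that the statement is false if either is dropped. On $\mathbb{R}^{m\times n}$, a retraction is constructed for which both hold whenever the initial sublevel set is bounded.

## 1 Introduction

Let $\mathcal M$ be a submanifold of $\mathbb R^{m\times n}$, and let $\mathcal M_r$ and $\mathcal M_{\le r}$ be its subsets of matrices of rank $r$ and of rank at most $r$. The problem of interest is

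$$\min_{X\in\mathcal M_{\le k}} f(X). \tag{1}$$

When the rank is fixed, the Riemannian methods of [3] apply. For $\mathcal M=\mathbb R^{m\times n}$, line searches along tangent cones are analyzed in [4] and combined with rank increases in [5]. Zhou et al. [1] allow a general $\mathcal M$ and move the rank in both directions. Their main theorem, stated without proof, bounds the limit inferior of the norm of the projected gradient by $\sqrt{1+1/\epsilon_1^2}\,\epsilon_2$, where $\epsilon_1$ and $\epsilon_2$ are the thresholds for increasing the rank.

The closest earlier work is the journal version [2], which contains a convergence analysis. It adds an assumption on the composition of $f$ with the retraction, and by [6, Prop. 7.21] no rank-related retraction in the sense of [2] satisfies that assumption for all analytic $f$. As we recall it, the analysis assumes compactness and a radial Lipschitz condition, treats $\epsilon_2=0$ by a case analysis involving accumulation points, and then deduces the result for $\epsilon_2>0$. We did not have the full text of [2] at hand to check this description.

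This paper makes three contributions. First, the theorem is proved for all $\epsilon_2\ge0$ at once, by asking only whether the rank is increased finitely often. The proof uses no accumulation points, Lipschitz constants, formulas for tangent cones or convergence theory of the inner solver. Its two estimates are not new: one is the classical lower bound on a backtracking step, and the other is the telescoping sum for which the rank reduction test of [1] is designed. Second, the conclusion is stronger. The bound is $\epsilon_2$, and for $\epsilon_2>0$ it holds for the limit superior. Third, the two hypotheses that we add to the statement in [1] are shown to be indispensable, and they are verified on $\mathbb R^{m\times n}$ with no smoothness beyond $C^1$.

Section 2 recalls the algorithm and Section 3 contains the proofs. Section 4, on which the proofs do not depend, gives the retraction and the counterexamples.

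## 2 The Tangent Cone Descent Algorithm

As in [1], each $\mathcal M_r$ is a manifold and $f$ is $C^1$ on $\mathcal M$. We use the Frobenius inner product. Let $g(X)$ be the gradient of $f$ on $\mathcal M$. For $X\in\mathcal M_r$, the gradient $g_r(X)$ of $f|_{\mathcal M_r}$ is the orthogonal projection of $g(X)$ onto $\mathrm T_X\mathcal M_r$.

If $\eta$ is a point of a cone nearest to $v$, minimizing along the ray through $\eta$ gives $\langle v,\eta\rangle=\|\eta\|^2$. Hence $\|\eta\|^2=\|v\|^2-\|v-\eta\|^2$. The quantity

$$s(X)=\|P_{\mathrm T_X\mathcal M_{\le k}}(-g(X))\|$$

is therefore independent of the choice of projection, and

$$s(X)\le\|g(X)\|,\qquad s(X)=\|g_k(X)\|\ \text{ if }\operatorname{rank}X=k. \tag{2}$$

The equality holds because $\mathcal M_{\le k}$ and $\mathcal M_k$ coincide near a point of rank $k$. The proof of Theorem 1 uses only (2), so it also applies if $s$ is defined with $+g$, as printed in [1].

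Given $\epsilon_1>0$ and $\epsilon_2\ge0$, Conditions I and II of [1] read

$$\text{I: }\ \|g-g_r\|>\epsilon_1\|g_r\|,\qquad\qquad \text{II: }\ \|g-g_r\|\ge\epsilon_2 .$$

**Definition 1 (Rank-related retraction [1]).** *For $X\in\mathcal M_r$, a map $\tilde R_X:\mathrm T_X\mathcal M\to\mathcal M$ is a rank-related retraction if each curve $t\mapsto\tilde R_X(t\xi)$ is smooth on some interval $[0,\delta)$, starts at $X$ with velocity $\xi$, and has rank $\tilde r$ for $0<t<\delta$. Here $\tilde r\ge r$ is the least integer with $\xi\in\mathrm T_X\mathcal M_{\le\tilde r}$.*

**Algorithm 1** ([1]). Fix $\epsilon_3,\alpha>0$ and $c,\tau,\beta,\mu\in(0,1)$. At iteration $j$, let $r=\operatorname{rank}X_j$. Run a descent method on $\mathcal M_r$ from $X_j$ until it reaches a point $\tilde X_j$ that satisfies $\|g_r(\tilde X_j)\|<\epsilon_3$ (flag 1) or is close to $\mathcal M_{\le r-1}$ (flag 0). Thus $f(\tilde X_j)\le f(X_j)$. Then take one of three steps.

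- *Increase* (flag 1, $r<k$, and I and II hold at $\tilde X_j$). For $\tilde r=r,r+1,\dots$, let $\eta_j$ be a projection of $-g(\tilde X_j)$ onto $\mathrm T_{\tilde X_j}\mathcal M_{\le\tilde r}$, stopping when $\|g(\tilde X_j)+\eta_j\|\le\frac{\epsilon_1}{2}\|\eta_j\|$. Set $X_{j+1}=\tilde R_{\tilde X_j}(t_j\eta_j)$, where $t_j$ is the first $t$ among $\alpha,\alpha\beta,\alpha\beta^2,\dots$ with
$$f(\tilde R_{\tilde X_j}(t\eta_j))\le f(\tilde X_j)-\mu t\|\eta_j\|^2. \tag{3}$$
- *Refinement* (flag 1 otherwise). Set $X_{j+1}=\tilde X_j$ and $\epsilon_3\leftarrow\tau\epsilon_3$.
- *Reduction* (flag 0). Choose $X_{j+1}$ of rank less than $r$. If no increase has occurred, require $f(X_{j+1})\le f(X_j)$. If the latest increase was at iteration $i$, require
$$f(X_{j+1})\le f(X_i)-c\,\big(f(X_i)-f(X_{i+1})\big). \tag{4}$$

We have spelled out the Armijo rule, the descent sign of $\eta_j$ and the assignment of $X_{j+1}$ in a refinement. The meaning of "close" is arbitrary and may change during the run.

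As the theorem of [1] presupposes, the stopping test is disabled and the algorithm generates an infinite sequence in $\mathcal M_{\le k}$. Global convergence of the inner solver matters only for the termination of each inner run.

Let $\mathcal I$ be the set of increase iterations. For $j\in\mathcal I$, the projection identity and the exit test of the loop give

$$\langle g(\tilde X_j),\eta_j\rangle=-\|\eta_j\|^2,\qquad \|g(\tilde X_j)\|\le\kappa\|\eta_j\|, \tag{5}$$

with $\kappa=1+\epsilon_1/2$. Condition I then forces $\eta_j\ne0$. Put $Y_j(u)=\tilde R_{\tilde X_j}(u\eta_j/\|\eta_j\|)$. By Definition 1, as $u\downarrow0$,

$$\frac{f(Y_j(u))-f(\tilde X_j)}{u}\to-\|\eta_j\|,\qquad g(Y_j(u))\to g(\tilde X_j). \tag{6}$$

The two hypotheses are the following.

**(H1)** The values $f(X_j)$ are bounded below.

**(H2)** The limits (6) are uniform in $j\in\mathcal I$.

For example, suppose that all $X_j$ and $\tilde X_j$ lie in a compact subset of $\mathcal M$, so that (H1) holds. If the expansion $Y_j(u)=\tilde X_j+u\eta_j/\|\eta_j\|+o(u)$ is uniform, then (H2) holds for every $C^1$ function $f$. Indeed, a $C^1$ extension of $f$ has a uniformly continuous gradient near the compact set.

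Alternatively, a radial Lipschitz bound $|(f\circ Y_j)'(u)-(f\circ Y_j)'(0)|\le Lu$ on a fixed interval gives the first limit with error at most $Lu/2$. The second limit is needed only when $\epsilon_2=0$.

## 3 Main Theoretical Results

**Theorem 1 (Global Result).** *Under (H1) and (H2), the iterates of Algorithm 1 satisfy*

$$\liminf_{j\to\infty}s(X_j)\le\epsilon_2\le\sqrt{1+1/\epsilon_1^2}\;\epsilon_2 .$$

*If $\epsilon_2>0$, then moreover the rank of $X_j$ is eventually constant and $\limsup_{j\to\infty}s(X_j)\le\epsilon_2$.*

*Proof.* **Case 1: $\mathcal I$ is finite.** After the last increase the rank can drop only finitely often. Hence all late iterations are refinements, the rank is eventually constant, and $\epsilon_3\to0$. At a refinement, either $r=k$, or one of Conditions I and II fails and $\|g-g_r\|\le\epsilon_1\|g_r\|+\epsilon_2$ at $\tilde X_j=X_{j+1}$. In both situations (2) gives

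$$s(X_{j+1})\le(1+\epsilon_1)\epsilon_3+\epsilon_2,$$

where $\epsilon_3$ is the tolerance used in iteration $j$. Thus $\limsup s(X_j)\le\epsilon_2$.

**Case 2: $\mathcal I$ is infinite.** For $i\in\mathcal I$, put $d_i=f(X_i)-f(X_{i+1})$. By (3), $d_i\ge\mu t_i\|\eta_i\|^2$. If $i'$ is the next element of $\mathcal I$, then

$$f(X_j)\le f(X_i)-c\,d_i\qquad(i<j\le i'). \tag{7}$$

Indeed, this holds for $j=i+1$, a refinement preserves it, and a reduction imposes it through (4). Taking $j=i'$ and summing, we obtain $\sum_{i\in\mathcal I}d_i<\infty$ from (H1).

Fix $\theta>0$. By (H2), there is $\delta>0$ such that, for all $i\in\mathcal I$ and $0<u\le\delta$, the quotient in (6) is at most $-\|\eta_i\|+(1-\mu)\theta$. If $\|\eta_i\|\ge\theta$, this is at most $-\mu\|\eta_i\|$, so (3) holds whenever $t\|\eta_i\|\le\delta$. Backtracking then ends with $t_i=\alpha$ or $t_i\|\eta_i\|>\beta\delta$, whence

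$$d_i\ge\mu\min(\alpha\theta^2,\beta\delta\theta).$$

Since $\sum d_i<\infty$, only finitely many $i\in\mathcal I$ have $\|\eta_i\|\ge\theta$. Thus $\eta_i\to0$ along $\mathcal I$.

By (5), $g(\tilde X_i)\to0$. Condition II gives $\epsilon_2\le\|g(\tilde X_i)\|$, so this case occurs only if $\epsilon_2=0$. Finally, $X_{i+1}=Y_i(t_i\|\eta_i\|)$ with $t_i\|\eta_i\|\to0$, so (2) and (H2) give $s(X_{i+1})\le\|g(X_{i+1})\|\to0$ along $\mathcal I$. ∎

The bound $\epsilon_2$ cannot be lowered. Take $\mathcal M=\mathbb R^{2\times2}$, $k=2$ and $f(X)=\frac12\|X-\operatorname{diag}(1,\lambda)\|^2$ with $0<\lambda<\epsilon_2$. The constant sequence $X_j=\operatorname{diag}(1,0)$ is a run of refinements with $s(X_j)=\lambda$.

**Remark.** The loop over $\tilde r$ is printed in [1] without an upper limit, and an implementation would also stop it at $\tilde r=k$. This affects only the inequality in (5), which enters in the last paragraph of the proof. Theorem 1 therefore persists whenever that inequality holds with some constant $\kappa$, as it does on $\mathbb R^{m\times n}$ (Section 4). On an arbitrary $\mathcal M$, the capped loop still gives $s(\tilde X_i)\le(1+\epsilon_1/2)\|\eta_i\|$, because $\|\eta_i\|=s(\tilde X_i)$ when $\tilde r=k$. The same proof then yields $\liminf s(\tilde X_j)\le\epsilon_2$, using only the first limit in (6).

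The local theorem of [1], whose conclusion we read as saying that the rank becomes constant, needs neither (H1) nor (H2).

**Theorem 2 (Local Result).** *Let $\epsilon_2>0$ and $g(X_*)=0$. Consider the neighborhood $\mathcal U=\{X\in\mathcal M:\|g(X)\|<\epsilon_2\}$ of $X_*$. If $\{X\in\mathcal M:f(X)\le f(X_0)\}\subset\mathcal U$, then all $X_j$ lie in $\mathcal U$ and their rank is eventually constant.*

*Proof.* As long as no increase has occurred, $f(\tilde X_j)\le f(X_j)\le f(X_0)$. Hence $X_j,\tilde X_j\in\mathcal U$, where Condition II fails. So no increase ever occurs, and the rank is nonincreasing. ∎

## 4 Application

We now take $\mathcal M=\mathbb R^{m\times n}$ and construct a retraction that satisfies (H2) even if the points $\tilde X_j$ approach matrices of lower rank. For $X$ of rank $r\ge1$, fix a singular value decomposition, with smallest positive singular value $\sigma_r$. In the corresponding bases, write

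$$X=\begin{pmatrix}\Sigma&0\\0&0\end{pmatrix},\qquad \xi=\begin{pmatrix}A&B\\C&D\end{pmatrix}.$$

By [4, Th. 3.2 and Cor. 3.3], $\xi\in\mathrm T_X\mathcal M_{\le\tilde r}$ if and only if $\operatorname{rank}D\le\tilde r-r$, and projecting onto this cone amounts to truncating the singular value decomposition of $D$. Define $\tilde R_0(\xi)=\xi$ and

$$\tilde R_X(\xi)=\begin{pmatrix}I&0\\aC\Sigma^{-1}&I\end{pmatrix}\begin{pmatrix}\Sigma+A&B\\0&bD\end{pmatrix},\qquad a=\frac{\sigma_r^2}{\sigma_r^2+\|\xi\|},\quad b=1+(1-a)\frac{\|C\|^2}{\|D\|^2}, \tag{8}$$

with $b=1$ if $D=0$. The retraction-free method of [4] avoids curvature by discarding an off-diagonal block. Formula (8) adapts that idea: it damps the block $C$ and recovers the lost descent by enlarging $D$.

**Proposition 1.** *Formula (8) defines a rank-related retraction. Let $f$ be $C^1$ and let $\mathcal L=\{X\in\mathcal M_{\le k}:f(X)\le f(X_0)\}$ be bounded. Then every run of Algorithm 1 with this retraction, with or without the cap $\tilde r\le k$, satisfies (H1), (H2) and the conclusions of Theorem 1.*

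*Proof.* The rank of (8) is at most $r+\operatorname{rank}D$, with equality when $\Sigma+A$ is invertible. Multiplying out gives

$$\tilde R_X(\xi)=X+\begin{pmatrix}A&B\\aC&bD\end{pmatrix}+E,\qquad \|E\|=\big\|aC\Sigma^{-1}\begin{pmatrix}A&B\end{pmatrix}\big\|\le\frac{\sigma_r\|\xi\|^2}{\sigma_r^2+\|\xi\|}\le\tfrac12\|\xi\|^{3/2}. \tag{9}$$

Along a ray $t\xi$, the scalars $a$ and $b$ are smooth in $t\ge0$ and equal to 1 at $t=0$. This verifies Definition 1.

The argument for (7) uses neither hypothesis and shows that all $X_j$ and $\tilde X_j$ lie in the compact set $\mathcal L$. This gives (H1).

Let $j\in\mathcal I$ and $p=\min(m,n)$. Let $A,B,C,D$ now denote the blocks of $\eta_j$, and let $G$ be the lower right block of $-g(\tilde X_j)$. (If $\tilde X_j=0$, only the lower right blocks are present, $b=1$ and $E=0$.) Condition I prevents the loop from stopping at $\tilde r=r$, so $D$ retains the largest singular value of $G$. Using Condition I again,

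$$\langle G,D\rangle=\|D\|^2,\qquad p\|D\|^2\ge\|G\|^2>\epsilon_1^2\|C\|^2 .$$

Thus (5) holds with $\kappa=\sqrt p$, and $b\le1+p/\epsilon_1^2$ along the ray through $\eta_j$. Since $a\|C\|^2+b\|D\|^2=\|C\|^2+\|D\|^2$ and $g$ is bounded on $\mathcal L$, (9) gives

$$Y_j(u)-\tilde X_j=O(u),\qquad \langle g(\tilde X_j),Y_j(u)-\tilde X_j\rangle=-u\|\eta_j\|+O(u^{3/2}),$$

uniformly in $j$. As $g$ is uniformly continuous on bounded sets, (H2) follows from the mean value theorem. Theorem 1 and the Remark now apply. ∎

In particular, Proposition 1 covers the weighted low-rank approximation problem of [1], whose cost is a positive definite quadratic.

We close by showing that the bound stated in [1] fails if either hypothesis is dropped. Take $\mathcal M=\mathbb R^{2\times2}$ and $k=2$, so that $s=\|g\|$. Let $\epsilon_1=\epsilon_2=1$, so that the stated bound is $\sqrt2$. Let $\epsilon_3=5/2$, $c=\alpha=1/10$ and $X_0=\operatorname{diag}(1,0)$. "Close" means $\sigma_r<1/2$, and reductions are truncations. The inner solver is arbitrary, because in both examples its starting point always passes exactly one stopping test, so that $\tilde X_j=X_j$.

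**Example 1 (without (H1)).** Let $f(X)=-2X_{11}-3X_{22}$ and use (8). From $\operatorname{diag}(x,0)$ with $x\ge1$, an increase leads along a straight line to $\operatorname{diag}(x+0.2,\,0.3)$. A reduction to $\operatorname{diag}(x+0.2,\,0)$ follows. It retains the fraction $4/13>c$ of the decrease, so (4) holds. This pattern repeats forever. Hypothesis (H2) holds, but $s(X_j)=\sqrt{13}$ for all $j$.

**Example 2 (without (H2)).** Let $f(X)=\frac12\|X-3I\|^2$. For $X=\operatorname{diag}(x,0)$ with $1\le x<2$ and $\xi$ diagonal and positive definite, replace (8) by

$$\tilde R_X(\xi)=X+\frac{2-x}{2-x+2\|\xi\|}\,\xi .$$

Definition 1 still holds, and every such step has length less than $(2-x)/2\le1/2$.

At $X$ we have $\|g_1\|=3-x\le2$ and $\|g-g_1\|=3$, so an increase occurs along $\operatorname{diag}(3-x,3)$. Whatever the step size, it leads to $\operatorname{diag}(x',y)$ with $x<x'<2$ and $0<y<1/2$. There $\|g\|>5/2$, and a reduction to $\operatorname{diag}(x',0)$ follows.

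The increase multiplies both diagonal entries of $X-3I$ by the same factor. The truncation therefore retains the fraction $(3-x)^2/((3-x)^2+9)>c$ of the decrease, and (4) holds. Again the pattern repeats forever. Thus $s(X_j)>5/2$ for all $j$, although $f$ is strongly convex and the iterates are bounded.
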